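# Independent Influences and the Limits of Genericity

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent Mechanism Analysis (IMA) has been justified by a genericity argument: Jacobian columns drawn independently from an isotropic law on $\mathbb R^m$ are nearly orthogonal when $m$ is large. We determine how much this assumption reveals about the sources. For a fixed number of uniform sources and any isotropic law with a continuous positive density, the minimax error of source recovery from the exact data distribution is of order $\min\{1,\tau+1/m\}$. Here $1+\tau$ is the expected ratio of the longer to the shorter of two columns. High dimension therefore guarantees recovery if and only if the *lengths* of the columns concentrate. If $\tau=\infty$, as for Cauchy columns, and the number of sources is even, then no estimator improves on a constant guess in the worst case, however large $m$ is. The lower bounds come from smooth random mixings that have exactly the prescribed Jacobian law at every point, yet generate the same data from different sources.

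## 1 Introduction

Nonlinear Independent Component Analysis (ICA) asks whether independent sources can be reconstructed from a nonlinear mixture. Without a restriction on the mixing they cannot (Hyvärinen and Pajunen, 1999). Independent Mechanism Analysis (IMA; Gresele et al., 2021) requires the *influences* of the sources, that is, the columns of the Jacobian, to be orthogonal. Ghosh et al. (2023) carried IMA over to $d$ sources observed on a manifold in $\mathbb R^m$, and showed that it excludes two standard spurious solutions for conformal mixings. They also gave a *genericity* argument: influences drawn independently from an isotropic law are almost orthogonal for large $m$, whatever that law is.

Read together, these results suggest that generic mixings become identifiable as $m$ grows. However, existing theory does not decide this. Results for exactly orthogonal influences (Horan et al., 2021; Buchholz et al., 2022; Simon et al., 2026) do not cover random ones. The closest work is that of Buchholz and Schölkopf (2024), who recover the sources approximately when the mixing is near a local isometry, and who exhibit random mixings of this kind. Nelson et al. (2026) give related bounds for bi-Lipschitz maps. These are upper bounds, and they need influences of nearly constant length, which genericity does not provide. The lower bounds of Jiang (2026) concern finite samples.

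In this work, we find the best accuracy that genericity can guarantee with unlimited data. Fluctuations in the angles between influences contribute only $1/m$ to the error. Fluctuations in their lengths, which the IMA contrast ignores, contribute a term that need not vanish at all. The lower bounds apply to every estimator, whether or not it uses the IMA contrast.

Our construction borrows lamination with a determinant constraint from the theory of crystal microstructure (Ball and James, 1992; Šverák, 1993; Müller and Šverák, 1999). The additional difficulty here is that the true and the spurious mixing must both be smooth and have *exactly* a prescribed Jacobian law at *every* point.

**Structure and Main Contributions:**

- §2 recalls the IMA contrast and the genericity assumption.
- In §3, we state the minimax rate of source recovery.
- In §4, we attain this rate by adding a length penalty to the IMA contrast.
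- In §5, we construct generic spurious solutions. They give the matching lower bound, and chance-level error for heavy-tailed influences.

## 2 Background

The sources $s$ follow the uniform law $\nu$ on $Q_d=[0,1]^d$, a standard normalization in IMA theory (Buchholz et al., 2022). A *mixing* is a $C^\infty$ embedding $f:Q_d\to\mathbb R^m$ of the closed cube, and the data law is $f_*\nu$. Throughout, $d\ge2$ and $m\ge 9d$.

If $h$ is a volume-preserving diffeomorphism of $Q_d$, then $f\circ h$ has the same data law as $f$. This ambiguity is harmless if $h$ belongs to the group $\mathcal S_d$ generated by coordinate permutations and the reflections $s_i\mapsto1-s_i$. Otherwise $f\circ h$ is a *spurious solution*.

The local IMA contrast is
$$c_{\rm IMA}(f,s)=\sum_i\log|\partial_if(s)|-\tfrac12\log\det\big(Df(s)^\top Df(s)\big)\ge0,$$
and the global contrast $C_{\rm IMA}(f)$ is its integral against $\nu$.

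**Definition 2.1 (Generic mixing).** An *influence law* is a spherically symmetric probability law $p$ on $\mathbb R^m\setminus\{0\}$. It is *regular* if it has a continuous positive density there. A random mixing $F$ is *$p$-generic* if, for every $s\in Q_d$,
$$\partial_1F(s),\dots,\partial_dF(s)\overset{\text{i.i.d.}}{\sim}p .$$

This is the sampling principle of Ghosh et al. (2023, §5). Their linear maps satisfy it, and their grid maps satisfy it outside thin smoothing strips. For every $p$-generic $F$, the law of $c_{\rm IMA}(F,s)$ does not depend on $p$, and $\mathbb E\,C_{\rm IMA}(F)\le d^2/(2m)$ (App. A).

## 3 Source Recovery under Genericity

For maps $u,v:Q_d\to Q_d$, let
$$\ell(u,v)=\min_{P\in\mathcal S_d}\frac1d\int\|Pu-v\|_1\,d\nu .$$
This is a pseudometric. It is unchanged when $u$ and $v$ are precomposed with the same volume-preserving map.

**Definition 3.1 (Minimax error).** An *estimator* assigns a Borel map $\hat s:\mathbb R^m\to Q_d$ to each data law. The minimax error is
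$$\mathcal R(p,d)=\inf_{\text{estimators}}\ \sup_{F\ p\text{-generic}}\ \mathbb E\,\ell(\hat s\circ F,\mathrm{id}).$$

The estimator knows $p$ and sees $F_*\nu$ exactly. We use outer expectations, so the assignment need not be measurable. The constant guess $(\frac12,\dots,\frac12)$ has error $1/4$.

**Definition 3.2 (Length dispersion).** Let $R_1,R_2$ be the lengths of two independent draws from $p$, and let $\Lambda=\max\{R_1/R_2,R_2/R_1\}$. We set $\tau=\mathbb E\Lambda-1$ and $\tau_2=\mathbb E\Lambda^2-1$.

**Theorem 3.3.** There are an absolute constant $c>0$ and constants $C_d$ such that every regular influence law satisfies
$$c\,\min\Big\{1,\tau+\frac1m\Big\}\ \le\ \mathcal R(p,d)\ \le\ C_d\min\Big\{1,\tau+\frac1m\Big\}.$$
If $\tau=\infty$ and $d$ is even, then $\mathcal R(p,d)=1/4$.

The theorem combines Thms. 4.2, 5.1 and 5.2 below. For fixed $d$ and $m\to\infty$, the error tends to zero if and only if $\tau\to0$. The four cases in the following table have the same law of the local IMA contrast.

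| Regular influence law | $\tau$ | Minimax error for fixed $d$ |
|---|---|---|
| Nearly constant length | $\le 1/m$ | $\asymp 1/m$ |
| Gaussian | $\asymp m^{-1/2}$ | $\asymp m^{-1/2}$ |
| Multivariate Student, fixed degrees of freedom | bounded away from $0$ | $\asymp1$ |
| Multivariate Cauchy | $\infty$ | $1/4$ for even $d$ |

## 4 Recovering the Sources when Lengths Concentrate

With $G=Df^\top Df$, define two contrasts that are sensitive to length:
$$\Phi(f)=\int\exp\Big(c_{\rm IMA}(f,s)+\sum_j\big|\log|\partial_jf|\big|\Big)d\nu-1,$$
$$\Psi(f)=\frac1d\sum_i\int\max\{G_{ii},(G^{-1})_{ii}\}\,d\nu-1 .$$

**Proposition 4.1.** If two mixings $f,f'$ have the same data law, then
$$\ell(f^{-1}\circ f',\mathrm{id})\le\tfrac12\big(\Phi(f)+\Phi(f')\big).$$
The same holds with $\Psi$ in place of $\Phi$.

**Theorem 4.2.** For every influence law, regular or not,
$$\mathcal R(p,d)\le\min\Big\{\tfrac14,\ \ (1+\tau)^de^{d^2/(2m)}-1,\ \ (1+\tau_2)\big(1+\tfrac{2d}m\big)-1\Big\}.$$

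The last term shows that the Gaussian rate $m^{-1/2}$ holds with absolute constants once $m\ge d^2$.

The guarantee of Buchholz and Schölkopf (2024), which covers more general source laws, corresponds to an error linear in the distance of $Df$ from an isometry. Under genericity, the angles alone make this distance at least of order $m^{-1/2}$. Thm. 3.3 shows that this order cannot be improved for Gaussian influences. It also shows that the true error drops to $1/m$ when the lengths are nearly constant.

## 5 Generic "Spurious Solutions"

### 5.1 Lower bound for every regular law

**Theorem 5.1.** For every regular $p$ there are two $p$-generic mixings $F,F'$ on one probability space, with the same law, such that almost surely $F_*\nu=F'_*\nu$, and
$$\mathbb E\,\ell(F^{-1}\circ F',\mathrm{id})\ge2c\min\{1,\tau+1/m\}.$$
Here $c>0$ is absolute. Consequently $\mathcal R(p,d)\ge c\min\{1,\tau+1/m\}$.

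Since $F$ and $F'$ have the same law, the bound also holds for an estimator that knows the whole sampling procedure. We outline the construction for $d=2$ and give the proofs in App. B.

**Symmetries of the Gram matrix.** The law of the Gram matrix $G$ of two influences is unchanged if we negate one influence or exchange the two. Let $G^-$ be the image of $G$ under one of these symmetries. We build a metric $g$ on the square and an area-preserving map $h$ such that both $g$ and its pullback by $h$ stay close to $\{G,G^-\}$, except in thin transition regions.

**Three sources of ambiguity.** Negation allows displacements of order $\rho^2$, where $\rho$ is the cosine between the influences. This gives the term $1/m$. Exchange allows displacements of order $\Lambda-1$ along a standing wave of the square. For large $\Lambda$, it allows a half-turn of a disc that uses the atypical matrix $G$ only in a layer of width $O(1/\Lambda)$. The last two effects together give the term $\tau$.

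**Exact laws.** We place the transition regions at random, so that each point rarely lies in one. We then smooth the law of the metric and add a complementary random metric that makes the law exact at every point. Nash's embedding theorem and a random rotation turn the metric into a mixing.

### 5.2 Chance-level error for heavy tails

**Theorem 5.2.** If $p$ is regular and $\tau=\infty$, then $\mathcal R(p,d)\ge\lfloor d/2\rfloor/(2d)$.

When $\tau=\infty$, any number of half-turns can be accommodated. We cut the square into thin concentric rings and toss a coin for each ring to decide whether to turn it. The data carry no information about the coins.

## 6 Conclusion

Independent isotropic influences make the IMA contrast small, but they guarantee source recovery only to the extent that their lengths concentrate. A stronger guarantee must use more than the law of the Jacobian at each point. For example, our mixings oscillate on fine scales, so a bound on higher derivatives could exclude them. We also make no claim of ambiguity for the particular grid maps of Ghosh et al. (2023). Those are sums of functions of one source each, a structure known to aid identification (Lachapelle et al., 2023), while ours are sums of functions of at most two. We leave open the rate for non-uniform sources and the optimal dependence of $C_d$ on $d$.

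---

# APPENDIX

## Overview

- Appendix A proves the upper bounds of §4.
- Appendix B constructs the spurious solutions of §5.

## A Proof of the Results in §4

**Proof of Prop. 4.1.** We compare lengths between opposite facets, as in the cube inequality of Besicovitch (1952).

The two mixings have the same image, so $h=f^{-1}\circ f'$ is a diffeomorphism of the closed cube with $|\det Dh|=1$. It maps tangent cones linearly onto tangent cones, so it permutes the facets. It sends opposite facets to opposite facets, since these are the disjoint pairs. Both contrasts are invariant under $\mathcal S_d$, so we may assume that $h$ preserves each facet.

Then $h_i-s_i$ vanishes at both ends of each segment that crosses the cube in direction $i$. On such a segment, $|h_i-s_i|\le\int_0^1(\partial_ih_i-1)_+\,ds_i$. Hence
$$\ell(h,\mathrm{id})\le\frac1d\sum_i\int(\partial_ih_i-1)_+\,d\nu. \tag{1}$$

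Let $G$ be the Gram matrix of $f$ at $h(s)$, and let $G'=Dh^\top G\,Dh$ be that of $f'$ at $s$. By Cauchy–Schwarz, for every $w>0$,
$$\partial_ih_i\le\sqrt{(G^{-1})_{ii}\,G'_{ii}}\le\tfrac12\big(w\,(G^{-1})_{ii}+G'_{ii}/w\big).$$
Taking $w=1$, inserting into (1) and using $h_*\nu=\nu$ gives the claim for $\Psi$.

For $\Phi$, take $w=\sqrt{\det G}=\sqrt{\det G'}$. Let $Y_f\ge1$ be the integrand of $\Phi(f)$, and put $R_j=\sqrt{G_{jj}}$. Then $w=e^{-c_{\rm IMA}(f,h(s))}\prod_jR_j$, and Hadamard's inequality gives $(G^{-1})_{ii}\le w^{-2}\prod_{j\ne i}R_j^2$. Thus $w(G^{-1})_{ii}\le Y_f(h(s))$. Writing $w$ in terms of $f'$ gives $G'_{ii}/w\le Y_{f'}(s)$. Insert both bounds into (1). ∎

**Proof of Thm. 4.2.** Among the mixings with the observed data law, choose $\hat f$ whose contrast is within $\varepsilon$ of the infimum, and let $\hat s=\hat f^{-1}$ on the data manifold. By Prop. 4.1 the error is at most $\Phi(F)+\varepsilon$, or $\Psi(F)+\varepsilon$ if we use $\Psi$. It remains to bound the expected contrasts.

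The directions of the influences are uniform and independent of their lengths. By Gram–Schmidt,
$$e^{-2c_{\rm IMA}(F,s)}=\prod_{k=1}^{d-1}Z_k,\qquad Z_k\sim\mathrm{Beta}\big(\tfrac{m-k}2,\tfrac k2\big)\text{ independent}.$$
We have $\mathbb EZ_k^{-1}=\frac{m-2}{m-k-2}\le1+\frac{2k}m$. Jensen's inequality gives $\mathbb Ee^{c_{\rm IMA}}\le e^{d^2/(2m)}$, and hence also the bound on $\mathbb E\,C_{\rm IMA}$ in §2.

Suppose $\tau<\infty$. Conditioning on $R_2$ in the definition of $\tau$ yields $r>0$ with $\mathbb E\max\{R_1/r,r/R_1\}\le1+\tau$. Rescale the data so that $r=1$. By independence,
$$\mathbb E\Phi(F)\le(1+\tau)^de^{d^2/(2m)}-1.$$

If $\tau_2<\infty$, rescale in the same way using $\tau_2$. We have $(G^{-1})_{ii}=R_i^{-2}Z^{-1}$, where $Z\le1$ is independent of $R_i$ and distributed as $Z_{d-1}$. Therefore $\mathbb E\Psi(F)\le(1+\tau_2)(1+2d/m)-1$. ∎

## B Construction of Generic Spurious Solutions

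### B.1 Preliminaries

Let $Q=[0,1]^2$, and let $\mathcal D$ be the group of smooth diffeomorphisms of $Q$ with $\det Dh=1$. Let $\mathcal P$ be the cone of positive definite $2\times2$ matrices. A *metric* is a smooth map $g:Q\to\mathcal P$, and $h^*g=Dh^\top(g\circ h)\,Dh$.

Matrix norms are Frobenius norms. We write $\xi^\perp=(\xi_2,-\xi_1)$ and $\nabla^\perp H=(\nabla H)^\perp$. The flow of $\nabla^\perp H$ preserves area. A random object is *finite* if it takes finitely many values.

Fix a regular $p$, and let $\lambda$ be the law of the Gram matrix of two independent draws from $p$. It has a continuous positive density on $\mathcal P$, which we also call $\lambda$. We regard the length ratio $\Lambda\ge1$ and the cosine $\rho$ as functions of $G\in\mathcal P$. They are independent under $\lambda$. Since $\mathbb E\rho^2=\frac1m$, $\mathbb E\rho^4=\frac3{m(m+2)}$ and $m\ge18$,
$$\mathbb P(|\rho|\le\tfrac12)\ge\tfrac34,\qquad \mathbb E[\rho^2;|\rho|\le\tfrac12]\ge\mathbb E\rho^2-4\mathbb E\rho^4\ge\tfrac2{5m}. \tag{2}$$

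Let $\Sigma$ be the *flip* $\mathrm{diag}(1,-1)$ or the *swap* of the two coordinates. The map $G\mapsto\Sigma G\Sigma$ preserves $\lambda$. Given $G$ and $\Sigma$, put $G^+=G$, $G^-=\Sigma G\Sigma$ and
$$K_\pm=\{M\in SL_2:\ M^\top G^\pm M\in\{G^+,G^-\}\},\qquad K=K_+\cup K_- .$$
The set $K$ is compact and contains $\pm I$.

In an orthonormal eigenbasis of $\Sigma$, the matrices $G^\pm$ have common diagonal entries $a_1,a_2$ and opposite off-diagonal entries. We write the absolute value of the latter as $\beta\sqrt{a_1a_2}$. We only use pairs with
$$0<\beta<1,\qquad \tfrac14\le a_1/a_2\le4. \tag{3}$$

For the flip, $\beta=|\rho|$, and (3) holds if $\rho\ne0$ and $\Lambda\le2$.

For the swap, suppose $\Lambda>1$ and $|\rho|\le\frac12$. Up to a common factor, $a_{1,2}=\frac{\Lambda^2+1}2\pm\rho\Lambda$ and $\beta\sqrt{a_1a_2}=\frac{\Lambda^2-1}2$. So (3) holds, $\beta\ge\frac{\Lambda^2-1}{\Lambda^2+1}$, and $1-\beta^2=\Lambda^2(1-\rho^2)/(a_1a_2)$. It follows that
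$$\beta\ge\frac{\Lambda-1}\Lambda,\qquad\frac3{8\Lambda^2}\le1-\beta\le\frac2{\Lambda^2}. \tag{4}$$

### B.2 Approximation by maps with derivative near $K$

We say that $M\in SL_2$ *splits* into $M(I+\gamma_-N)$ and $M(I+\gamma_+N)$ if $N^2=0$ and $\gamma_-\le0\le\gamma_+$. Equivalently, $M$ lies between these two matrices on a rank-one line in $SL_2$. For $A\subset SL_2$, let $A^{(1)}\supset A$ be the set of matrices that split into two elements of $A$, and let $A^{(k+1)}=(A^{(k)})^{(1)}$.

**Lemma B.1.** Assume (3). There is an absolute $c_0>0$ such that $M\in SL_2$ lies in $K^{(4)}$ in each of the following cases.

1. In the eigenbasis of $\Sigma$, the off-diagonal entries of $M-I$ are at most $c_0(1-\beta)\beta$ in absolute value, and its diagonal entries are at most $c_0(1-\beta)\beta^2$.
2. $\|M\|\le\frac16(1-\beta)^{-1/2}$.

*Proof.* Work in the eigenbasis and conjugate by $\mathrm{diag}(\sqrt{a_1},\sqrt{a_2})$. This preserves splittings and diagonal entries, and changes off-diagonal entries by a factor of at most $2$. After relabelling if necessary, $G^\pm$ become the quadratic forms
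$$|v|_\pm^2=v_1^2+v_2^2\pm2\beta v_1v_2 .$$

*Step 1. If both columns of $M$ have $|\cdot|_+\le1$, or both have $|\cdot|_-\le1$, then $M\in K^{(2)}$.* This is the classical two-well computation (Ball and James, 1992). Add positive and negative multiples of the second column to the first until the first has norm $1$. Then do the same with the roles exchanged. The resulting Gram matrices have unit diagonal and determinant $1-\beta^2$, so each equals $G^+$ or $G^-$.

*Step 2. Let $v,w$ be the columns of $M$, in either order. If $1-\beta^2\le|w|^2_\pm\le1$ and $\pm\langle v,w\rangle_\pm\ge0$ for both signs, then $M\in K^{(3)}$.* Split $M$ by replacing $v$ with
$$v^\pm=v-\frac{\langle v,w\rangle_\pm}{|w|_\pm^2}\,w .$$
Since $|v^\pm|_\pm^2|w|_\pm^2=1-\beta^2$, Step 1 applies to both matrices.

*Case 1.* Let $N=\begin{pmatrix}1&1\\-1&-1\end{pmatrix}$ and $t=\beta^2/8$. The columns $v=(1+t,-t)$ and $w=(t,1-t)$ of $I+tN$ satisfy
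$$|w|_\pm^2=1-2t(1-t)(1\mp\beta)\in\Big[1-\tfrac{\beta^2}2,\ 1-\tfrac{\beta^2(1-\beta)}5\Big],$$
$$\pm\langle v,w\rangle_\pm=\beta(1-2t^2)\pm2t^2\ge\tfrac\beta2 .$$
The same holds for $I-tN$ with the roles of the columns exchanged.

Put $\delta=c_0(1-\beta)$. By hypothesis, $M^\top G^\pm M-G^\pm$ has diagonal entries $O(\delta\beta^2)$ and off-diagonal entries $O(\delta\beta)$. Replacing $v,w$ by $Mv,Mw$ therefore changes $|w|_\pm^2$ by $O(\delta\beta^2)$, because $|w_1w_2|\le t$. It changes $\langle v,w\rangle_\pm$ by $O(\delta\beta)$. For small $c_0$, Step 2 applies to both matrices $M(I\pm tN)$, into which $M$ splits.

*Case 2.* After conjugation, $\|M\|\le\frac13(1-\beta)^{-1/2}$. This bound exceeds $2$, since every matrix in $SL_2$ has norm at least $\sqrt2$. A matrix of norm below $2$ splits into two of norm $2$. So it suffices to show that $M\in K^{(3)}$ when $2\le\|M\|\le\frac13(1-\beta)^{-1/2}$.

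Let $x$ and $y$ be the sum and the difference of the rows of $M$. Then $|\det(x,y)|=2$ and $|x|^2+|y|^2=2\|M\|^2$. The $i$-th column of $M$ satisfies
$$|\cdot|_+^2\le x_i^2+\tfrac{1-\beta}2y_i^2,\qquad |\cdot|_-^2\le y_i^2+\tfrac{1-\beta}2x_i^2 .$$
Hence Step 1 applies whenever one of $|x|^2,|y|^2$ is at most $\frac12$ and the other is at most $(1-\beta)^{-1}$.

Choose $\sigma=\pm1$ with $\langle x,\sigma y\rangle\ge0$, and let $z=x+\sigma y$. Then $8\le|z|^2\le4\|M\|^2$. The pairs $(x+tz,\ y-\sigma tz)$ describe a rank-one line in $SL_2$. The first vector is orthogonal to $z$ at some $t\le0$, and the second at some $t\ge0$. At either point, that vector has squared length $4/|z|^2\le\frac12$. The other has squared length at most $4\|M\|^2+\frac12\le(1-\beta)^{-1}$. ∎

The next lemma randomizes the volume-preserving lamination of Müller and Šverák (1999), so that its conclusion holds at each point with high probability.

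**Lemma B.2.** Let $U\subset\{M\in SL_2:\|M\|<L\}$ be open, and let $h_0\in\mathcal D$ satisfy $\|Dh_0\|<L$. Let $\Omega\subset(0,1)^2$ be open, and let $E\subset\Omega$ be compact with $Dh_0(E)\subset U^{(k)}$. For every $\eta>0$ there is a finite random $h\in\mathcal D$ such that:

1. $h=h_0$ outside a compact subset of $\Omega$, $\|h-h_0\|_\infty\le\eta$, and $\|Dh\|<L$.
2. $\mathbb P(Dh(s)\notin U)\le\eta$ whenever $s\in E$ or $Dh_0(s)\in U$.

*Proof.* The sets $U^{(j)}$ are open, because left multiplication preserves splittings. Their elements have norm below $L$ by convexity. We first prove the lemma with item 2 replaced by:

(∗) There is a finite random compact set $E'\subset\Omega$ with $Dh(E')\subset U$ and $\mathbb P(s\notin E')\le\eta$ for all $s\in E$.

This version can be iterated, passing from $U^{(k)}$ to $U^{(k-1)}$ and so on. We may therefore take $k=1$.

Each point of $E$ has a ball around it in $\Omega$ on which $Dh_0\,(I+\gamma_\pm N)\in U$, for fixed $\gamma_-<0<\gamma_+$ and $N=\xi^\perp\xi^\top$ with $|\xi|=1$. Choose $a>0$ such that every closed square of side $a$ meeting $E$ lies in such a ball.

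Let $n\ge4/\eta$ be an integer, and let $j,j'$ be independent and uniform on $\{1,\dots,n\}$. Shift the square grid of mesh $a$ by $(ja/n,ja/n)$. For each grid square $B$ meeting $E$, let $B'$ be the set of its points at distance at least $a/(3n)$ from $\partial B$. A given point of $E$ misses all the sets $B'$ for at most two values of $j$.

For each such $B$, take a cutoff $\chi$ with values in $[0,1]$, supported in the interior of $B$ and equal to $1$ near $B'$. Take a smooth $1$-periodic $\omega$ with $\omega''\in[\gamma_-,\gamma_+]$, such that $\omega''\in\{\gamma_-,\gamma_+\}$ outside two arcs of length less than $1/n$. It is obtained by mollifying a step function of mean zero and integrating twice. Put
$$\theta(s)=\xi\cdot s/\varepsilon+j'/n,\qquad X=\nabla^\perp\big(\varepsilon^2\chi\,\omega(\theta)\big).$$
Then $X=O(\varepsilon)$ and $DX=\chi\,\omega''(\theta)N+O(\varepsilon)$. Let $\varphi$ be the time-one map of these fields, and set $h=h_0\circ\varphi$.

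Since $N^2=0$, Gronwall's inequality gives $D\varphi=I+\gamma(s)N+O(\varepsilon)$ on $B$, with $\gamma(s)\in[\gamma_-,\gamma_+]$. Also $\varphi(B)=B$. By convexity of the norm and compactness of $B$, item 1 holds for small $\varepsilon$.

For small $\varepsilon$ we have exactly $\varphi(s)=s+\varepsilon\omega'(\theta)\xi^\perp$ near $B'$, and so $D\varphi=I+\omega''(\theta)N$ there. Let $E'$ be the union of the sets $\{s\in B':\omega''(\theta(s))\in\{\gamma_-,\gamma_+\}\}$. Then $Dh(E')\subset U$, and $\mathbb P(s\notin E')\le4/n$ for $s\in E$. This proves (∗).

To obtain item 2, choose compact sets $E=E_0,E_1,\dots,E_n$ in the open set $\{s\in\Omega:Dh_0(s)\in U^{(k)}\}$, each contained in the interior of the next. Apply (∗) to the pair $(E_i,\operatorname{int}E_{i+1})$, with $i$ uniform on $\{0,\dots,n-1\}$. A point $s$ lies in $\operatorname{int}E_{i+1}\setminus E_i$ for at most one $i$. For every other $i$, either $s\in E_i$ or $Dh(s)=Dh_0(s)$. So item 2 holds with $2\eta$, and $\eta$ was arbitrary. ∎

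We use Lemma B.2 with $U_\eta=\{M\in SL_2:\operatorname{dist}(M,K)<\eta\}$ for $\eta\le1$. A finite random $h\in\mathcal D$ is *$\eta$-adapted* if $\mathbb P(Dh(s)\notin U_\eta)\le\eta$ for every $s\in Q$.

**Lemma B.3.** If $h$ is $\eta$-adapted, there is a finite random metric $g$, with values in the segment $[G^+,G^-]$, that has the following property. For each $s$, with probability at least $1-3\eta$, both $g(s)$ and $h^*g(s)$ lie within $C_G\,\eta$ of $\{G^+,G^-\}$. The constant $C_G$ depends only on $G$.

*Proof.* Let $\psi=\operatorname{dist}(Dh,K_+)-\operatorname{dist}(Dh,K_-)$. Divide $[0,\eta]$ into at least $1/\eta$ intervals and choose one of them, $[t,t']$, uniformly and independently of $h$. Take a smooth $T:Q\to[G^+,G^-]$ equal to $G^+$ on $\{\psi\le t\}$ and to $G^-$ on $\{\psi\ge t'\}$. Put $g=T\circ h^{-1}$, so that $h^*g=Dh^\top T\,Dh$.

With probability at least $1-3\eta$, we have $Dh(s)\in U_\eta$ and neither $\psi(s)$ nor $\psi(h^{-1}(s))$ lies in $(t,t')$. On this event $g(s)\in\{G^+,G^-\}$. Moreover $T(s)=G^\pm$ for a sign with $\operatorname{dist}(Dh(s),K_\pm)<2\eta$. ∎

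### B.3 From approximate to exact laws

An *ambiguous metric* is a random pair $(g,\mathcal H)$, where $g$ is a metric and $\mathcal H$ is a finite list of maps in $\mathcal D$. Its *field* is $h^*g$, with $h$ drawn uniformly from $\mathcal H$. It is *exact* if its field has law $\lambda$ at every point of $Q$.

**Definition B.4.** A finite measure $\mu$ on $\mathcal P$ *affords* a property of lists if there is a sequence of finite ambiguous metrics such that:

- their lists always have the property;
- their fields $\Gamma_n$ take values in one compact subset of $\mathcal P$;
- $\limsup_n\sup_s\mathbb E\,u(\Gamma_n(s))\le\int u\,d\mu$ for every continuous $u\ge0$.

**Lemma B.5.** Let $V\ge0$ be a function of lists, and let $\pi$ be a finite measure on a compact metric space $Z$. For $z\in Z$, suppose that $\mu_z=\sum_{i=1}^3w_i(z)\delta_{G_i(z)}$ affords the property $V\ge v(z)$, where $w_i\ge0$, $G_i$ and $v$ are continuous. Suppose also that $\int\mu_z\,d\pi\le\theta\lambda$ for some $\theta<1$. Then for every $\varepsilon>0$ there is an exact ambiguous metric, with finitely many possible lists, such that
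$$\mathbb EV(\mathcal H)\ge\int v\,d\pi-\varepsilon .$$

*Proof.* Fix $\theta<\theta_1<\theta_2<\theta_3<1$.

*Smoothing.* Let $W\in\mathcal P$ be an independent random matrix whose density $\zeta$ is smooth, supported near $I$ and invariant under orthogonal conjugation. Then $G^{1/2}WG^{1/2}$ has the smooth density
$$q(G,A)=\zeta(G^{-1/2}AG^{-1/2})\,(\det G)^{-3/2}.$$
Put $g_W=g^{1/2}Wg^{1/2}$. By polar decomposition, $(g\circ h)^{1/2}Dh=O\,(h^*g)^{1/2}$ with $O$ orthogonal. Therefore, given $g$ and $h$, the matrix $h^*g_W(s)$ has density $q(h^*g(s),\cdot)$.

The measure $(\det G)^{-3/2}dG$ is invariant under congruences and inversion. Also, $G^{-1/2}AG^{-1/2}$ has the same eigenvalues as $A^{1/2}G^{-1}A^{1/2}$. Hence $\int q(G,A)\,dG=\mathbb E(\det W)^{-3/2}$ for every $A$. The density $\lambda$ is continuous and positive, and $\int\mu_z\,d\pi$ has compact support. So we can fix $\zeta$ with support so close to $I$ that
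$$\iint q(G,A)\,d\mu_z(G)\,d\pi(z)\le\theta_1\lambda(A)\quad\text{for all }A. \tag{5}$$

*Discretization.* By uniform continuity, we can replace $\pi$ by a finitely supported measure $\pi'$ for which (5) holds with $\theta_2$ and $\int v\,d\pi'\ge\int v\,d\pi-\varepsilon$. For each atom $z$ of $\pi'$, take a term of the sequence in Def. B.4, with field $\Gamma_z$. On the relevant compact set, the functions $q(\cdot,A)$ are equicontinuous, and they vanish unless $A$ lies in another compact set. So for sufficiently late terms,
$$\alpha_s(A):=\sum_z\pi'(z)\,\mathbb E\,q(\Gamma_z(s),A)\le\theta_3\lambda(A)\quad\text{for all }s,A .$$
The function $\alpha$ is smooth in $(s,A)$ and compactly supported in $A$. Its mass is $\pi'(Z)<1$ for every $s$. With probability $\pi'(z)$, we output the ambiguous metric chosen for $z$, with $g$ replaced by $g_W$.

*Completion.* With the remaining probability, we output $\mathcal H=(\mathrm{id})$ and a metric whose law at $s$ is proportional to $\lambda-\alpha_s$. Such a metric exists, as follows.

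Identify $\mathcal P$ diffeomorphically with $\mathbb R^3$, and take a closed box containing the supports of all $\alpha_s$. On the box, choose a smooth $\lambda_0$ with $\theta_3\lambda<\lambda_0\le\lambda$, and extend it by zero. The part $\lambda-\lambda_0$ does not depend on $s$, and we realize it by constant metrics. The part $\lambda_0-\alpha_s$ is positive and jointly smooth on the box, with mass independent of $s$. The inverse $T_s$ of its Darmois map (the successive conditional distribution functions) is therefore smooth in $s$. We realize this part by the metric $s\mapsto T_s(u)$, with $u$ uniform on $[0,1]^3$. ∎

### B.4 Three sources of ambiguity

For $h\in\mathcal D$, let $\Delta(h)$ be the minimum of $1/3$ and the four $L^1$ distances from the first component of $h$ to $s_1$, $s_2$, $1-s_1$ and $1-s_2$. For a list, put
$$V_0(\mathcal H)=\mathbb E\,\Delta(h^{-1}\circ h'),$$
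with $h,h'$ independent and uniform in $\mathcal H$. In particular $V_0((\mathrm{id},h))\ge\Delta(h)/4$.

Let $X$ be a fixed smooth divergence-free field tangent to $\partial Q$, with $X_1\not\equiv0$. For small $t>0$, its time-$t$ map $h_0$ satisfies
$$Dh_0=I+t\,DX+O(t^2),\qquad\Delta(h_0)\ge\tfrac t2\|X_1\|_{L^1}. \tag{6}$$

**Lemma B.6 (Angles).** Let $\Sigma$ be the flip, $\Lambda\le2$ and $0<|\rho|\le\frac12$. Then $\delta_{G^+}+\delta_{G^-}$ affords $V_0\ge c\rho^2$, with $c>0$ absolute.

*Proof.* Take $X$ with compact support $E\subset(0,1)^2$, and let $t$ be a small absolute multiple of $\rho^2$. By Lemma B.1(1), $Dh_0\in K^{(4)}$ everywhere, and $Dh_0=I$ outside $E$. Lemma B.2 gives $\eta$-adapted maps $h$ within $\eta$ of $h_0$, with $\|Dh\|$ bounded independently of $\eta$.

Take $g$ from Lemma B.3 and $\mathcal H=(\mathrm{id},h)$, and let $\eta\to0$. The fields stay in a compact set, because $Dh$ is bounded and has determinant $1$. At each point they approach $\{G^+,G^-\}$ in probability, uniformly in the point. Finally $\Delta(h)\ge\Delta(h_0)-\eta$, and (6) applies. ∎

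**Lemma B.7 (Moderate length ratios).** Let $\Sigma$ be the swap, $1<\Lambda\le\Lambda_*$ and $|\rho|\le\frac12$. Then $\delta_{G^+}+\delta_{G^-}$ affords $V_0\ge c(\Lambda-1)$, where $c>0$ depends only on $\Lambda_*$.

*Proof.* Write $s=(x,y)$. Fix a smooth, even, $2$-periodic function $\omega\not\equiv0$ that vanishes near the integers. Put
$$H=\omega(x+y)-\omega(x-y),$$
$$X=\nabla^\perp H=\omega'(x+y)\,(1,-1)+\omega'(x-y)\,(1,1).$$
Since $H=0$ on $\partial Q$, the field $X$ is tangent to the edges. It vanishes near the corners, and $X_1\not\equiv0$. Since also $H_{xx}=H_{yy}$, the matrix $DX$ is diagonal on $\partial Q$, and hence so is $Dh_0$.

In the eigenbasis $(1,\pm1)/\sqrt2$ of the swap, $DX$ has zero diagonal everywhere. Let $t=c_1(\Lambda-1)$, with $c_1$ small in terms of $\Lambda_*$. By (4), (6) and Lemma B.1(1), we have $Dh_0\in K^{(4)}$ on $Q$. We may also assume that $h_0$ has slope in $[1/\Lambda,\Lambda]$ along each edge.

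As in Lemma B.6, it suffices to find $\eta$-adapted maps within $\eta$ of $h_0$, with derivatives bounded independently of $\eta$. Lemma B.2 does not reach the boundary, so we treat the boundary first.

*The boundary map.* Consider the edge $y=0$. The other three edges are handled in the same way, with disjoint supports. The restriction $e_0$ of $h_0$ to this edge is the identity within some distance $3a$ of the endpoints. Fix $0<\varepsilon<a/2$ and an integer $n$.

Partition $[3a,1-3a]$ finely, and replace $e_0$ on each piece by two segments of slopes $\Lambda$ and $1/\Lambda$ with the same endpoint values. Conjugate the resulting map by $n$ distinct tiny translations. This gives $n$ piecewise linear maps with pairwise disjoint sets of breakpoints. Mollify them at a still smaller scale, and let $e$ be one of them, chosen uniformly.

Then $e'\in[1/\Lambda,\Lambda]$, and for each $x$ we have $e'(x)\in\{1,\Lambda,1/\Lambda\}$ with probability at least $1-1/n$. We can arrange that $\kappa=e_0^{-1}\circ e$ is within $\varepsilon$ of the identity, and equal to it outside $[2a,1-2a]$.

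*Extension to a collar.* For $0\le r\le1$, let $\kappa_r=(1-r)\,\mathrm{id}+r\kappa$ and $b_r=(\kappa-\mathrm{id})\circ\kappa_r^{-1}$, extended by zero. Then $\kappa_r$ is the flow of $b_r$, with $|b_r|\le\varepsilon$ and $|b_r'|\le\Lambda^4$. Take a smooth $\chi$ equal to $1$ near $0$ and to $0$ on $[1,\infty)$, and put
$$H_r(x,y)=\tfrac12\,\chi(y/\varepsilon)\int_{x-y}^{x+y}b_r .$$
We have $\nabla H_r=O(\varepsilon)$, and $D^2H_r$ is bounded in terms of $\Lambda$ alone. On the edge, $\nabla^\perp H_r=(b_r,0)$ and the derivative of this field is diagonal.

Precompose $h_0$ with the time-one maps of these fields for the four edges, and call the result $\tilde h$. It is within $O(\varepsilon)$ of $h_0$, and equal to $h_0$ at distance at least $\varepsilon$ from $\partial Q$. Its derivative is bounded independently of $\varepsilon$ and $n$. On the edge $y=0$,
$$D\tilde h=\mathrm{diag}(e',1/e').$$
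The matrices $I$, $\mathrm{diag}(\Lambda,1/\Lambda)$ and $\mathrm{diag}(1/\Lambda,\Lambda)$ all belong to $K$. Hence $\mathbb P(D\tilde h(s)\notin K)\le1/n$ on $\partial Q$. As $\tilde h$ is finite, there is $\delta\in(0,\varepsilon)$ such that $\mathbb P(D\tilde h(s)\notin U_\eta)\le1/n$ within distance $\delta$ of $\partial Q$.

*The interior.* Apply Lemma B.2 to each value of $\tilde h$, with $U=U_\eta$, tolerance $1/n$, and
$$\Omega=\{\operatorname{dist}(\cdot,\partial Q)>\varepsilon\},\qquad E=\{\operatorname{dist}(\cdot,\partial Q)\ge2\varepsilon\}.$$
The resulting $h$ has $\mathbb P(Dh(s)\notin U_\eta)\le1/n$ unless $\operatorname{dist}(s,\partial Q)\in(\delta,2\varepsilon)$. Carry this out for $n$ successively smaller values of $\varepsilon$ whose intervals $(\delta,2\varepsilon)$ are disjoint, and choose one of them uniformly. The failure probability is then at most $2/n$ at every point. Taking $n$ large and all values of $\varepsilon$ small completes the proof. ∎

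The third construction starts from the radius-dependent rotations of Hyvärinen and Pajunen (1999). Fix integers $j,n\ge1$. Let $o$ be the centre of $Q$, let $r(s)$ be the $\ell^{2j}$ norm of $s-o$, and put $b=1/(2n+4)$. For $0\le y\le\frac12$ and $0<w\le b/4$, the *layers*
$$A_k=\{(k+y)b\le r\le(k+y)b+w\},\qquad k=1,\dots,n,$$
separate $Q$ into regions $B_0,\dots,B_n$, numbered from the inside.

A *ring list of width $w$* is a list $(h_\sigma)$ indexed by signs $\sigma_0,\dots,\sigma_{n-1}$, with $\sigma_n=1$, that has the following form for some $y$. On $B_k$ we have $h_\sigma(s)=o+\sigma_k(s-o)$. On $A_k$, the map $h_\sigma$ is a bijection of $A_k$ that depends only on $\sigma_{k-1}$ and $\sigma_k$.

**Lemma B.8 (Large length ratios).** There is $\Lambda_0=\Lambda_0(j,n)>1$ with the following properties.

1. Let $\Sigma$ be the swap, $\Lambda\ge\Lambda_0$, $|\rho|\le\frac12$ and $G_0\in\mathcal P$. Then $\delta_{G_0}+\frac{\Lambda_0}\Lambda(\delta_{G^+}+\delta_{G^-})$ affords ring lists of width $w=b\Lambda_0/(4\Lambda)$.
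2. Let $\Lambda_1\ge\Lambda_0$ and $J=\mathbb E[\Lambda/\Lambda_0;\ \Lambda\ge\Lambda_1,\ |\rho|\le\frac12]$. For every $\varepsilon>0$, there is an exact ambiguous metric whose list is a ring list of width at most $b\Lambda_0/(4\Lambda_1)$ with probability at least $\frac J{J+2}-\varepsilon$. The fraction is read as $1$ if $J=\infty$.

*Proof.* (1) Take $o$ as the origin. The flow $\varphi_t$ of $\nabla^\perp(r^2/2)$ commutes with dilations and with $-\mathrm{id}$. So all level curves of $r$ have the same period $T$, and $\varphi_{T/2}=-\mathrm{id}$.

For each layer, choose a smooth monotone function $\alpha$ of $r$ that passes from $T/2$ to $0$ strictly inside the layer, with $|\alpha'|\le T/w$. The map $s\mapsto\varphi_{\alpha(r(s))}(s)$ equals $-\mathrm{id}$ on the inner side of the layer and $\mathrm{id}$ on the outer side. It preserves area, since away from $o$ it is the time-one map of a Hamiltonian that depends only on $r$. Its derivative has norm at most $C_j/w$, for some $C_j\ge1$.

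Set $\Lambda_0=36C_j/b$. Then $C_j/w=\Lambda/9$, so this derivative lies in $K^{(4)}$ by (4) and Lemma B.1(2). Lemma B.2, applied in the interior of $A_k$, turns the map into an $\eta$-adapted map $t_k$, with derivative bounded independently of $\eta$ and $y$. Lemma B.3 provides a corresponding metric $g_k$.

Let $g$ equal $g_k$ on $A_k$, and equal $G_0$ where $r$ differs by at least $\eta$ from its values on the layers. Interpolate by smooth convex combinations in between. On $A_k$, set $h_\sigma(s)=\sigma_ks$ if $\sigma_{k-1}=\sigma_k$, and $h_\sigma(s)=t_k(\sigma_ks)$ otherwise. This defines a ring list. The value $h_\sigma^*g(s)$ is $g(\pm s)$ outside the layers, and it is $g_k(\pm s)$ or $t_k^*g_k(\pm s)$ on $A_k$.

Choose $y$ uniformly from a grid of mesh $\eta$ in $[0,\frac12]$, and let $\eta\to0$. Uniformly in $s$, the probability that $s$ lies in a layer is at most $2w/b+o(1)\le\Lambda_0/\Lambda+o(1)$. The probability that it lies in an interpolation zone is $o(1)$. Lemma B.3, applied conditionally on $y$ and $\sigma$, gives the claim.

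(2) Take compact sets $Z_1\subset\{\Lambda\ge\Lambda_1,\ |\rho|\le\frac12\}$ and $Z_0\subset\mathcal P$, and put $J'=\int_{Z_1}(\Lambda/\Lambda_0)\,d\lambda$. For $\theta<1$, define on $Z_1\times Z_0$
$$d\pi(G,G_0)=\frac\theta{J'+2}\,\frac{\Lambda(G)}{\Lambda_0}\,d\lambda(G)\,d\lambda(G_0).$$
By swap invariance of $\lambda$, the measures in (1) integrate against $\pi$ to at most $\theta\lambda$. The mass of $\pi$ is $\theta\lambda(Z_0)J'/(J'+2)$. Apply Lemma B.5 with $V$ the indicator of the required property and $v=1$. Then enlarge $Z_0$ and $Z_1$, and let $\theta\to1$. ∎

### B.5 Proof of the theorems in §5

**From metrics to mixings.** We use two published results.

- Every compact $C^\infty$ Riemannian surface has a $C^\infty$ isometric embedding in $\mathbb R^{17}$ (Nash, 1956, Thm. 2).
- A continuous surjection between Polish spaces has a universally measurable right inverse (Jankov–von Neumann; Kechris, 1995, Thm. 18.1).

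Every metric on $Q$ extends to a torus. So we can choose embeddings $f_g:Q\to\mathbb R^{17}$ with $Df_g^\top Df_g=g$, depending measurably on $g$.

Given an exact ambiguous metric, take independent copies $(g_k,\mathcal H_k)$ for $k\le\lfloor d/2\rfloor$. Take independent, uniformly distributed linear isometries $O_k:\mathbb R^{17}\to\mathbb R^m$, and set
$$F_0(s)=\sum_kO_k\,f_{g_k}(s_{2k-1},s_{2k}).$$
If $d$ is odd, add the term $s_d\,\xi$ with an independent $\xi\sim p$. Since $17\lfloor d/2\rfloor+1\le m$, the subspaces containing the summands are almost surely in direct sum. Hence $F_0$ is an embedding.

Let $h$ act on the $k$-th pair of coordinates by a uniform draw from $\mathcal H_k$, independently over $k$, and fix $s_d$ if $d$ is odd. Put $F=F_0\circ h$.

At every $s$, the law of the $k$-th pair of columns of $DF(s)$ is invariant under $O(m)$, and the Gram matrix of this pair has law $\lambda$. These two facts determine the law of the pair, which is therefore $p\otimes p$. Different pairs are independent of each other and of $\xi$. Thus $F$ is $p$-generic.

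The data law $F_*\nu=(F_0)_*\nu$ does not depend on $h$. For any estimator, the map $u=\hat s\circ F_0$ therefore does not depend on $h$ either, and
$$\ell(\hat s\circ F,\mathrm{id})=\ell(u,h^{-1}). \tag{7}$$

**Proof of Thm. 5.1.** Let $\Lambda_*=\Lambda_0(1,1)$, an absolute constant. Apply Lemma B.5 with $\pi=\lambda/4$, restricted to large compact subsets of the parameter ranges of Lemmas B.6 and B.7. By invariance of $\lambda$ we may take $\theta=\frac12$. By (2), we obtain exact ambiguous metrics with, respectively,
$$\mathbb EV_0\ge\frac cm\,\mathbb P(\Lambda\le2)\qquad\text{and}\qquad\mathbb EV_0\ge c\,\mathbb E[\Lambda-1;\ \Lambda\le\Lambda_*].$$

For $j=n=1$, the two maps in a ring list differ by the point reflection on $\{r<\frac16\}$ and agree on $\{r>\frac13\}$. So $V_0$ is bounded below on such lists. Lemma B.8(2) then gives a third exact ambiguous metric, with
$$\mathbb EV_0\ge c\min\{1,\ \mathbb E[\Lambda;\ \Lambda\ge\Lambda_*]\}.$$

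We have
$$\tau\le\mathbb E[\Lambda-1;\Lambda\le\Lambda_*]+\mathbb E[\Lambda;\Lambda\ge\Lambda_*],\qquad\frac1m\le\frac1m\,\mathbb P(\Lambda\le2)+\tau .$$
Hence one of the three satisfies $\mathbb EV_0\ge c\min\{1,\tau+1/m\}$, for a smaller absolute $c$.

Build $F_0$ from this ambiguous metric. Let $F=F_0\circ h$ and $F'=F_0\circ h'$, where $h$ and $h'$ are conditionally independent draws. Then $F$ and $F'$ have the same law and generate the same data.

Each component of $h^{-1}\circ h'$ is uniform and independent of the coordinates outside its pair. It is therefore at $L^1$ distance $1/3$ from those coordinates and from their reflections. By the definition of $\Delta$,
$$\mathbb E\,\ell(F^{-1}\circ F',\mathrm{id})\ge\frac{\lfloor d/2\rfloor}d\,\mathbb EV_0\ge\frac13\,\mathbb EV_0 .$$
By (7), the errors of any estimator on $F$ and $F'$ sum to at least $\ell(h^{-1},h'^{-1})=\ell(F^{-1}\circ F',\mathrm{id})$. This gives the bound on $\mathcal R$. ∎

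**Proof of Thm. 5.2.** Fix a small $\varepsilon>0$. For $t\le\frac12$, the set $\{r\le t\}$ has area $a_jt^2$, where $a_j\uparrow4$ as $j\to\infty$. In a ring list of width at most $b\Lambda_0/(4\Lambda_1)$, the layers have total area at most $4nw\le\Lambda_0/\Lambda_1$. So $B_0,\dots,B_{n-1}$ have total area at least $a_j(nb)^2-\Lambda_0/\Lambda_1$. Choose $j$ and $n$, and then $\Lambda_1$, so large that this area is at least $1-\varepsilon$ and $4|\mathcal S_d|/\sqrt n\le\varepsilon$.

Since $\tau=\infty$, we have $J=\infty$ in Lemma B.8(2). We can therefore build a $p$-generic $F$ for which all the $\mathcal H_k$ are such ring lists with probability at least $1-\varepsilon$. Condition on $F_0$ and on the lists, within this event. The only remaining randomness consists of at most $nd/2$ independent uniform signs.

By (7), the error of an estimator is $\min_PL_P$, where
$$L_P=\frac1d\int\|Pu-h^{-1}\|_1\,d\nu .$$
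Suppose that the pair of coordinates containing $s_i$ lies in one of $B_0,\dots,B_{n-1}$. Then $(h^{-1})_i(s)$ equals $s_i$ or $1-s_i$ with equal probability, so its expected distance from any fixed number is at least $|s_i-\frac12|$. Therefore
$$\mathbb EL_P\ge\frac{2\lfloor d/2\rfloor}d\Big(\frac14-\varepsilon\Big).$$

Changing one sign changes two components of $h^{-1}$, on a set of measure at most $8b\le4/n$. It thus changes $L_P$ by at most $8/(dn)$. The Efron–Stein inequality gives $\operatorname{Var}L_P\le16/n$, and so
$$\mathbb E\min_PL_P\ge\min_P\mathbb EL_P-\frac{4|\mathcal S_d|}{\sqrt n}\ge\frac{\lfloor d/2\rfloor}{2d}-2\varepsilon .$$
Removing the conditioning and letting $\varepsilon\to0$ proves the theorem. ∎
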